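# ONE ARRIVAL IS ENOUGH: A WAITING-TIME PROOF OF SCREEN PURITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Invalid labels receive votes too, and a test of label validity must first learn how many. Anonymous (2027) learn this from a screened set of low-support labels. Their main theorem states that, with high probability, all screening thresholds are conservative and no valid label passes the screen. Its proof relies on Garwood's coverage theorem and on the monotonicity of chi-square quantiles in the degrees of freedom. We prove the same statement without invoking either. The votes on an object's labels of smallest mean are placed on one time axis, where a threshold can be too large only if one predetermined vote arrives early. The arrival time of that vote has exactly the chi-square law used to define the threshold. The proof is one chain of three inequalities followed by one union bound. We also derive the companion consistency theorem from a single bound on a derivative.

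## 1 INTRODUCTION

A crowd table records how often each label was chosen, but not which choices were mistakes. To control the false discovery rate among released labels, Anonymous (2027), hereafter *the source*, must therefore estimate a null distribution without knowing which pairs are null. Their procedure splits every count at random into two parts. One part sets a threshold for each object, and a label is kept for null fitting if its other part does not exceed that threshold.

The procedure depends on one question: *why does a threshold computed from the smallest observed counts stay below the valid labels?* The source answers it in Theorem 2 (Purity of Quantile-LCB Screening), the only theorem of its main text. Its proof dominates the threshold by a second, unobservable confidence limit and then quotes a coverage theorem for that limit. The printed argument is short, but the step that produces the error probability lies inside the quoted theorem.

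### 1.1 Our Contributions

We prove the purity theorem directly, with the same assumptions, thresholds and probability bound. The argument compares a count with one fixed integer, so the second confidence limit is never formed. It uses no lemma of the source. Its only outside inputs are two basic facts about Poisson counts, and Remark 1 replaces even these by two lines of calculation.

The source's other theorem, on consistency of the null fit (its Theorem 5), receives a shorter proof as well. Existence, uniqueness and the rate all follow from one inequality (App. B).

### 1.2 Related Work

**Screening for null labels.** The source's proof is the closest earlier work and the only proof of the purity theorem that we have seen. (The source reports a Lean formalization of its arguments, which we have not examined.) We keep two of its ideas: comparing the smallest counts with the labels of smallest mean, and handling valid labels by a union bound.

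**Exact Poisson limits.** The chi-square limits are due to Garwood (1936); Porter (2025) reviews them. The textbook derivation pivots a discrete distribution function (Casella & Berger, 2002, §9.2). Their interpretation through waiting times is classical; see, for example, Courtois & de Ghellinck (1993). Working with a critical count is an instance of the duality between tests and confidence sets (Neyman, 1937), and the source uses a similar least-integer step for p-values in its Lemma 6. Neither device is ours. We apply them to the screening statistic itself, which removes the intermediate steps.

**Concave estimation.** Localizing an optimizer along rays is standard (Hjort & Pollard, 1993, Lemma 2). Kuchibhotla (2018) and Spokoiny (2025) give related deterministic bounds. Our consistency proof is an elementary instance of this method.

## 2 Problem Formulation

Each object $i\in\{1,\dots,N\}$ has a finite, nonempty candidate set $\mathcal K_i$, divided into invalid (null) labels $\mathcal N_i$ and valid labels $\mathcal D_i$. Let $\mathcal H_0$ and $\mathcal H_1$ be the sets of null and valid pairs $(i,k)$. Pair $(i,k)$ has a nonnegative integer count $S_{ik}$. Fix $\alpha\in(0,1]$, put $q_i:=\lceil\alpha|\mathcal K_i|\rceil$, and let $\theta_i$ be the $q_i$th smallest of the means $\mathbb E[S_{ik}]$, $k\in\mathcal K_i$. The hypotheses are those of the source.

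**Assumption (Lower-tail separation).** For every object $i$:

I. **Poisson nulls.** The counts $S_{ik}\sim\mathrm{Pois}(\lambda_{ik})$, $k\in\mathcal N_i$, are independent.

II. **Enough nulls.** $|\mathcal N_i|\ge q_i$.

III. **Separation.** There is $\Delta_i>0$ with $\mathbb E[S_{ik}]\ge\theta_i+\Delta_i$ for all $k\in\mathcal D_i$.

Dependence across objects, and dependence involving valid labels, is unrestricted.

Given all the counts, draw $S^{\rm scr}_{ik}\sim\mathrm{Bin}(S_{ik},1/2)$ independently and set $S^{\rm fit}_{ik}:=S_{ik}-S^{\rm scr}_{ik}$. Let $A_i$ be the sum of the $q_i$ smallest screening counts of object $i$. Write $\chi^2_{\nu,\eta}$ for the lower $\eta$-quantile of $\chi^2_\nu$, with $\chi^2_{0,\eta}:=0$. For $\delta\in(0,1)$, the thresholds, screened set and separation error are

$$
L_i:=\frac{\chi^2_{2A_i,\,\delta/N}}{2q_i},\qquad
\widehat{\mathcal N}:=\{(i,k):S^{\rm fit}_{ik}\le L_i\},\qquad
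\varepsilon_{\rm sep}:=\sum_{(i,k)\in\mathcal H_1}\Pr\big(S^{\rm fit}_{ik}\le\theta_i/2\big).
$$

### 2.1 Why Screen Purity Calls for an Exact Argument

One might hope to replace the coverage theorem by a Chernoff bound. The smallest instance shows that there is no room for the resulting loss.

**Proposition 1 (No slack in the level).** *Let $N=1$, and let the object have a single candidate, which is null with mean $\lambda$. Then $\varepsilon_{\rm sep}=0$, and $\Pr(L_1>\theta_1/2)\to\delta$ as $\lambda\uparrow-2\log(1-\delta)$.*

In this instance $L_1$ is exactly Garwood's lower limit for the mean $\lambda/2$. Any proof of the purity theorem at full strength must therefore quote his bound or establish it along the way. Ours establishes it.

## 3 Waiting Times and Screen Purity

**Theorem 2 (Screen purity; Theorem 2 of the source).** *Under the Assumption, for every $\delta\in(0,1)$,*

$$
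\Pr\Big(L_i\le\theta_i/2\ \text{ for all } i,\quad \widehat{\mathcal N}\subseteq\mathcal H_0\Big)\ \ge\ 1-\delta-\varepsilon_{\rm sep}.
$$

*In particular, this probability tends to one along any sequence with $\delta\to0$ and $\varepsilon_{\rm sep}\to0$.*

**Two facts about Poisson counts.** The proof, given in App. C, uses the following (Kingman, 1993).

- **Thinning.** If $S\sim\mathrm{Pois}(\lambda)$ and $S'\mid S\sim\mathrm{Bin}(S,1/2)$, then $S'\sim\mathrm{Pois}(\lambda/2)$.
- **Arrivals.** Let $0=\tau_0<\tau_1<\cdots$ have independent exponential gaps of mean 2. The numbers of arrivals $\tau_1,\tau_2,\dots$ in disjoint intervals are independent, and an interval of length $\lambda$ receives a $\mathrm{Pois}(\lambda/2)$ number.

**Reading the threshold as a deadline.** The exponential law of mean 2 is $\chi^2_2$, so $\tau_a\sim\chi^2_{2a}$. The same process thus describes both the screening counts and the quantile in $L_i$. Give each of the $q_i$ labels of smallest mean a time interval as long as its mean. Placed end to end, these intervals finish by time $q_i\theta_i$. The threshold can be too large only if a certain arrival occurs by this deadline, and the definition of the quantile bounds the chance of that.

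## 4 Comparison of the Proofs

We compare the arguments on two questions. **(Q1)** Which steps of the purity proof are removed? **(Q2)** Which steps of the consistency proof are removed?

**Q1: Purity (Tab. 1).** In the source, the comparison of counts must be carried through the quantile function before the coverage theorem applies. Here the quantile is converted to a critical count at the outset, so it is evaluated only at a nonrandom number of degrees of freedom.

Table 1: **Steps in the two proofs of Theorem 2.**

| Task | Source | This paper |
|---|---|---|
| Pass from $A_i$ to fixed labels | A second confidence limit, and monotonicity of $a\mapsto\chi^2_{2a,\eta}$ | Comparison with one integer |
| Handle unequal means | Poisson additivity and a bound on the summed mean | The intervals lie in $[0,q_i\theta_i]$ |
| Obtain the level $\delta/N$ | Garwood's theorem, quoted | The law of $\tau_a$ and the definition of a quantile |
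| Combine the failures | Three union bounds | One union bound |

**Q2: Consistency.** The source chooses a slowly diverging sequence, applies a Taylor bound on a shrinking sphere, and finds an interior stationary point. It shows that this point is the unique global maximizer, then obtains the rate from a separate gradient inequality. Inequality (3) in App. C gives the final radius at once. It needs neither the auxiliary sequence nor the stationarity equation, and it does not require a convex parameter space.

## 5 Discussion

The source's purity proof was already brief, and our tools are classical. The gain is that a few lines now contain the whole argument, including the part previously quoted, and explain why a chi-square quantile is the right threshold.

The scope of the guarantee is unchanged. It is informative only when $\varepsilon_{\rm sep}$ is small, and it assumes Poisson null counts. Consistency remains conditional on score and curvature bounds, which neither the source nor this paper derives for the full screening procedure.

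## A NOTATION SUMMARY

Our $\theta_i$, $\widehat{\mathcal N}$ and $c$ are the source's $\theta_{i,\alpha}$, $\widehat{\mathcal N}_\tau$ and $\underline c$. The symbol $\tau_a$ always denotes the $a$th arrival time of §3. Bold $\boldsymbol\theta$ is the regression parameter of App. B.

## B ADDITIONAL THEORETICAL RESULTS

The source fits a log-linear null model to the $n=|\widehat{\mathcal N}|$ screened pairs. Identify its linearly constrained parameter space with $\mathbb R^p$ through an orthonormal basis, so that each $\log\lambda_{ik}$ is linear in $\boldsymbol\theta\in\mathbb R^p$. The estimator maximizes, over a set $\Theta\subseteq\mathbb R^p$,

$$
Q(\boldsymbol\theta):=\frac1n\sum_{(i,k)\in\widehat{\mathcal N}}\Big[S^{\rm fit}_{ik}\log\frac{\lambda_{ik}}2-\frac{\lambda_{ik}}2-\log F_{\lambda_{ik}/2}(\lfloor L_i\rfloor)\Big]-\frac{\rho_n}{n}\|\boldsymbol\theta_{-\mu}\|_2^2. \tag{1}
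$$

Here $F_\lambda$ is the $\mathrm{Pois}(\lambda)$ distribution function, $\rho_n\ge0$, and $\boldsymbol\theta_{-\mu}$ is the parameter with its intercept removed. Let $\boldsymbol\theta^*$ be the true parameter and put $G:=\|\nabla Q(\boldsymbol\theta^*)\|_2$.

**Theorem 3 (Deterministic form of consistency).** *Let $c,r>0$. Suppose that $\Theta$ contains the closed ball of radius $r$ about $\boldsymbol\theta^*$, and that $-\nabla^2Q\succeq cI_p$ on this ball. If $G<cr$, then $Q$ has exactly one maximizer $\widehat{\boldsymbol\theta}$ over $\Theta$, and*

$$
\|\widehat{\boldsymbol\theta}-\boldsymbol\theta^*\|_2\le G/c.
$$

**Recovering Theorem 5 of the source.** That theorem asserts local uniqueness with probability tending to one, and the rate $O_p(\sqrt{p/n}+\sqrt p\,\rho_n)$. Its condition 2 supplies the ball and the curvature bound with probability tending to one. As in its proof, the neighborhood in that condition is understood to have a radius that dominates the order of the score; any fixed radius does. Its conditions 3 and 4 give $G=O_p(\sqrt{p/n})$ and $p/n\to0$. Hence $\Pr(G<cr)\to1$, and Theorem 3 yields global uniqueness and the rate $O_p(\sqrt{p/n})$.

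The source states its score condition for the penalized likelihood. If the condition is imposed on the unpenalized likelihood instead, the penalty adds at most $2\rho_n\|\boldsymbol\theta^*\|_2/n$ to $G$. The source's assumptions $\|\boldsymbol\theta^*\|_2=O(\sqrt p)$ and $\sqrt p\,\rho_n\to0$ then give its stated rate in the same way.

## C PROOFS OF THEORETICAL RESULTS

**Proof of Proposition 1.** There are no valid pairs, $q_1=1$, $\theta_1=\lambda$, and $A_1\sim\mathrm{Pois}(\lambda/2)$. Let $\lambda<-2\log(1-\delta)$. For every $a\ge1$,

$$
\Pr(\tau_a\le\lambda)\le\Pr(\tau_1\le\lambda)=1-e^{-\lambda/2}<\delta,
$$

so $\chi^2_{2a,\delta}>\lambda$. Thus $L_1>\lambda/2$ exactly when $A_1\ge1$. This has probability $1-e^{-\lambda/2}$, which tends to $\delta$. □

**Proof of Theorem 2.**

*Step 1 (one early arrival).* Fix $i$, and let $a$ be the least positive integer with $\chi^2_{2a,\delta/N}>q_i\theta_i$. (If there is none, $L_i\le\theta_i/2$ always.) Then $L_i>\theta_i/2$ forces $A_i\ge a$.

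Choose $q_i$ labels of smallest mean. Their means are at most $\theta_i$, so they are null by (III). By (I) and thinning, their screening counts have the joint law of the numbers of arrivals in consecutive intervals of lengths $\lambda_{ik}$, starting at $0$. These intervals lie in $[0,q_i\theta_i]$. Any $q_i$ screening counts of the object sum to at least $A_i$, so

$$
\Pr(L_i>\theta_i/2)\ \le\ \Pr(A_i\ge a)\ \le\ \Pr(\tau_a\le q_i\theta_i)\ \le\ \delta/N. \tag{2}
$$

The last inequality holds because $\tau_a\sim\chi^2_{2a}$ and $q_i\theta_i<\chi^2_{2a,\delta/N}$.

*Step 2 (union bound).* Outside an event of probability at most $N\cdot\delta/N+\varepsilon_{\rm sep}$, every object has $L_i\le\theta_i/2$ and every valid pair has $S^{\rm fit}_{ik}>\theta_i/2$. No valid pair then belongs to $\widehat{\mathcal N}$. □

*Remark 1 (Checking the middle inequality by hand).* The two facts of §3 can be bypassed. Let $X\ge A_i$ be the total screening count of the chosen labels, and let $\Lambda\le q_i\theta_i$ be the sum of their $\lambda_{ik}$. Then

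$$
\mathbb E[z^X]=\prod_k\mathbb E\Big[\Big(\frac{1+z}2\Big)^{S_{ik}}\Big]=e^{\Lambda(z-1)/2},
$$

and reading off coefficients gives

$$
\Pr(X\ge a)=1-e^{-\Lambda/2}\sum_{j=0}^{a-1}\frac{(\Lambda/2)^j}{j!}=\int_0^\Lambda\frac{x^{a-1}e^{-x/2}}{2^a(a-1)!}\,dx.
$$

For the last equality, both sides vanish at $\Lambda=0$, and the derivative of the left side telescopes to the integrand. That integrand is the $\chi^2_{2a}$ density, so $\Pr(A_i\ge a)\le\Pr(X\ge a)\le\Pr(\chi^2_{2a}\le q_i\theta_i)$, as used in (2).

**Proof of Theorem 3.** Put $\zeta=\log(\lambda_{ik}/2)$, an affine function of $\boldsymbol\theta$. With $s=S^{\rm fit}_{ik}$ and $m=\lfloor L_i\rfloor$, the corresponding summand of (1) equals

$$
s\zeta-\log\sum_{j=0}^m e^{j\zeta}/j!.
$$

Its second derivative in $\zeta$ is minus the variance of the law on $\{0,\dots,m\}$ with weights proportional to $e^{j\zeta}/j!$. The penalty term is also concave, so $Q$ is smooth and concave on $\mathbb R^p$.

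For a unit vector $u$, the second derivative of $t\mapsto Q(\boldsymbol\theta^*+tu)$ is at most $-c$ on $[0,r]$ and at most $0$ afterwards. Integrating,

$$
\frac{d}{dt}Q(\boldsymbol\theta^*+tu)\ \le\ G-c\min\{t,r\}\ <\ 0\qquad\text{for all }t>G/c. \tag{3}
$$

Let $B\subseteq\Theta$ be the closed ball of radius $G/c<r$ about $\boldsymbol\theta^*$. By (3), every point outside $B$ has a strictly smaller value than the point where its ray leaves $B$. On the compact convex set $B$, the function $Q$ is continuous and strictly concave, so it has exactly one maximizer there. That point is the unique maximizer over $\Theta$. □
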